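\documentclass[preprint,sort&compress,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Exact Growth Rates of the Optimal Cost in Time-Invariant Linear Quadratic Stochastic Control with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a time-invariant, homogeneous linear quadratic stochastic optimal control (LQSOC) problem whose controller sees only one of two driving Brownian motions, and ask how the optimal cost grows with the horizon $T$. The cost is nonnegative, the control weight is positive definite, and so is either the running cost or the terminal cost. No stabilizability is assumed. Firstly, we prove that the value matrix agrees with the exponential of $T$ times a symmetric matrix up to polynomial factors, and we identify that matrix by algebraic Riccati inequalities. It is a semialgebraic function of the data, so for algebraic data all growth rates are algebraic numbers and can be computed exactly. Secondly, we list the rates in closed form when the running cost is positive definite, the uncontrolled second moment is of order $e^{\lambda t}$ with $\lambda>0$ from every nonzero state, and the hidden diffusion term dominates the observed one. An infinite zero of order $r$ then produces the fractional rates $(2j-1)\lambda/(2r)$, $1\le j\le r$. Thirdly, for unstable systems satisfying nondegeneracy conditions, we show that the optimal gain converges to a limit which does not depend on the weighting matrices. Finally, two examples are worked out.
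\end{abstract}
\begin{keyword}
Linear quadratic stochastic optimal control; Partial information; Riccati equation; Growth rate; Thompson metric; Semialgebraic set.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Since Wonham \cite{Wonham}, LQSOC problems have been solved by means of Riccati equations; see \cite[Chapter 6]{YZ}. Their behavior over long horizons is well understood when the system is mean-square stabilizable. One then has an algebraic Riccati equation \cite{AZ,SY18} and turnpike properties \cite{SWY}, also for mean-field systems \cite{SY24,BJ}. For fully observed systems, Jia et al.\ \cite{JNW} recently related the best achievable mean-square rate to a nonlinear matrix eigenvalue problem.

In many models the controller knows only part of the randomness \cite{WWX}. Li et al.\ \cite{LWXZ} studied a finite-horizon LQSOC problem driven by two Brownian motions, with controls adapted to the second one. Their solution rests on a pair of matrix equations. The first is linear and measures the cost of the filtering error. Its solution enters the second, a Riccati equation, as a weight. A pair of the same kind appears in Hu and Tang \cite{HT}, where one controller is fully informed and another has no information. They also treat the infinite horizon, assuming that the informed controller can stabilize the system alone.

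The model of \cite{LWXZ} has no fully informed controller, and no feedback can act on the filtering error. If the uncontrolled system is unstable, the weight supplied by the first equation therefore grows exponentially with the horizon. The optimal cost may then be unbounded even though state feedback would stabilize the system. This suggests a question that we have not found in the literature: \textit{How fast does the optimal cost under partial information grow with the horizon, and what becomes of the optimal strategy?}

Let $W_1,W_2$ be independent one-dimensional Brownian motions on a complete probability space, and let $\mathbb G=\{\mathcal G_t\}_{t\ge0}$ be the augmented filtration of $W_2$. The state $x\in\R^n$ and the control $u\in\R^m$ are linked by
\begin{equation}\label{state}
dx=(Ax+Bu)\,dt+(C_1x+D_1u)\,dW_1+(C_2x+D_2u)\,dW_2,\qquad x(0)=x_0 .
\end{equation}
The set $\mathcal U_{\mathbb G}[0,T]$ consists of the $\mathbb G$-progressively measurable $u$ with $\E\int_0^T|u|^2dt<\infty$. The cost is
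\[
J_T(x_0;u)=\E\Big[\int_0^T\ell(x,u)\,dt+\ip{Gx(T)}{x(T)}\Big],\qquad
\ell(x,u)=\ip{Qx}{x}+2\ip{Sx}{u}+\ip{Ru}{u}.
\]
All matrices are constant, and $Q,R,G$ are symmetric.

\medskip
\noindent\textbf{Problem (P)$_T$} Minimize $J_T(x_0;u)$ over $u\in\mathcal U_{\mathbb G}[0,T]$. The infimum is denoted by $V_T(x_0)$.
\medskip

Three difficulties arise as $T\to\infty$. Different initial states have different rates, so a single eigenvalue cannot describe the growth. The optimal gain may itself grow exponentially, so constant feedbacks do not suffice. Lastly, the rates influence one another and must be found together. Our contributions, all under the positivity conditions of Assumption \ref{A1}, are the following.
\begin{itemize}
\item For arbitrary coefficients in \eqref{state} and every $x_0\neq0$, we prove that $\log V_T(x_0)=\kappa(x_0)T+O(\log T)$. The numbers $\kappa(x_0)$ are the eigenvalues of a symmetric matrix, which we characterize by algebraic Riccati inequalities. This matrix is a semialgebraic function of the data, and a finite algorithm computes it exactly from algebraic data (Theorem \ref{T1}).
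\item Suppose that $\ell$ is positive definite, that the uncontrolled second moment is of order $e^{\lambda t}$, $\lambda>0$, from every nonzero state, and that $\ker(C_1\ D_1)\subseteq\ker(C_2\ D_2)$. We express all rates through the Morse invariants of $(A,B,C_1,D_1)$ (Theorem \ref{T2}). This covers an imperfect observation of a single driving noise, and there the rates do not depend on the accuracy of the observation.
\item Suppose that the uncontrolled system has a nonsingular second moment growing at a rate $\lambda>0$, that $C_1\ne0$, and that $D_1$ is injective. Then the optimal gain converges to a gain given by an algebraic Riccati equation with discount rate $\lambda$. The limit is the same for all weights $Q,S,R,G$ (Theorem \ref{T3}).
\end{itemize}

We borrow several ideas. Order-preserving flows, including stochastic Riccati flows, were studied in Thompson's metric by Gaubert and Qu \cite{GQ}. Gaubert and Vigeral \cite{GV} characterized the escape rate of a nonexpansive map, which describes the extreme exponents. Our preliminary existence step uses their discounted fixed points, together with the method of Bewley and Kohlberg \cite{BK} as developed in normed spaces by Neyman \cite{Ney} and Bolte et al.\ \cite{BGV}. That step does not evaluate the rates; their identification and the logarithmic remainder need separate arguments. The fractions $(2j-1)/(2r)$ are familiar from cheap control \cite{Fra,SS}, where a small parameter is put into the cost. Here the hidden noise creates that parameter.

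Section \ref{S2} collects the tools. Section \ref{S3} determines the growth rates, and Section \ref{S4} the limiting strategy. Examples are in Section \ref{S5}, and Section \ref{S6} lists what remains open.

\section{Preliminaries}\label{S2}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\le$ for the usual order on symmetric matrices. The letter $K$ denotes positive constants that may change from line to line. Superscripts on $P,\Lambda,\Pi$ are labels, not powers.

\begin{assum}\label{A1}
$R>0$, $Q-S^\top R^{-1}S\ge0$ and $G\ge0$. At least one of $Q-S^\top R^{-1}S$ and $G$ is positive definite.
\end{assum}

This assumption is in force throughout. Let $\cE$ be the space of symmetric block diagonal matrices with two blocks of size $n$, and let $\cK$ be its cone of positive definite elements. Put
\[
\cL(Y)=A^\top Y+YA+C_1^\top YC_1+C_2^\top YC_2 .
\]
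For $P=\diag(P^1,P^2)\ge0$, define $F(P)=\diag(\cL(P^1)+Q,\,F_2(P))$ by
\begin{equation}\label{F2}
\ip{F_2(P)x}{x}=\min_{u\in\R^m}\Big\{2\ip{P^2x}{Ax+Bu}+\sum_{i=1}^2\ip{P^i(C_ix+D_iu)}{C_ix+D_iu}+\ell(x,u)\Big\}.
\end{equation}
The minimum is attained at $u=\Theta x$, where
\begin{equation}\label{gain}
\Theta=-(R+D_1^\top P^1D_1+D_2^\top P^2D_2)^{-1}(B^\top P^2+D_1^\top P^1C_1+D_2^\top P^2C_2+S).
\end{equation}
Thus $F$ is rational in $P$ and the data. In terms of the remaining time $\tau$, the two equations of \cite{LWXZ} are
\begin{equation}\label{ric}
\dot P(\tau)=F(P(\tau)),\qquad P(0)=\diag(G,G).
\end{equation}
We write $\Theta(\tau)$ for \eqref{gain} evaluated at $P(\tau)$. The filter $\widehat x(t)=\E[x(t)|\mathcal G_t]$ solves
\[
d\widehat x=(A\widehat x+Bu)\,dt+(C_2\widehat x+D_2u)\,dW_2,\qquad \widehat x(0)=x_0 .
\]
The first lemma is essentially \cite[Theorem 1]{LWXZ}.

\begin{lemma}\label{L1}
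Equation \eqref{ric} has a unique positive semidefinite solution on $[0,\infty)$. For $u\in\mathcal U_{\mathbb G}[0,T]$ and $y=C_1\widehat x+D_1u$,
\begin{equation}\label{split}
J_T(x_0;u)=\E\Big[\int_0^T\big(\ell(\widehat x,u)+\ip{P^1(T-t)y}{y}\big)dt+\ip{G\widehat x(T)}{\widehat x(T)}\Big].
\end{equation}
The optimal control is $u(t)=\Theta(T-t)\widehat x(t)$, and $V_T(x_0)=\ip{P^2(T)x_0}{x_0}$. Moreover, $0<P^2(\tau)\le P^1(\tau)$ for $\tau>0$.
\end{lemma}
\begin{proof}
The equation for $P^1$ is linear, and $\ip{P^1(T)x_0}{x_0}=J_T(x_0;0)\ge0$. The error $\widetilde x=x-\widehat x$ starts at $0$, has zero conditional mean, and solves $d\widetilde x=A\widetilde x\,dt+(C_1\widetilde x+y)\,dW_1+C_2\widetilde x\,dW_2$. It\^o's formula for $\ip{P^1(T-t)\widetilde x}{\widetilde x}$ gives \eqref{split}. This is a fully observed problem with nonnegative cost and positive control weight, so \cite[Chapter 6]{YZ} provides $P^2$, the value and the optimal control. The choice $u=0$ gives $P^2\le P^1$. For $x_0\neq0$, the optimal filter solves a linear homogeneous equation and never vanishes. Hence $V_T(x_0)>0$ by Assumption \ref{A1}.
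\end{proof}

For $X,Y\in\cK$, the Thompson and Riemannian distances are
\[
d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|,\qquad d_2(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F .
\]
Both are complete and invariant under congruence, and $d\le d_2\le\sqrt{2n}\,d$. The number $e^{d(X,Y)}$ is the least $a$ with $X\le aY$ and $Y\le aX$. Consequently, a $C^1$ curve $Z$ is $\sigma$-Lipschitz for $d$ if and only if $-\sigma Z\le\dot Z\le\sigma Z$. For $t\in[0,1]$ we have
\begin{gather}
d(X^t,Y^t)\le t\,d(X,Y),\qquad \|\log X-\log Y\|\le d(X,Y),\label{mon}\\
d_2(Y,X^{1-t})^2\le t\,d_2(Y,I)^2+(1-t)\,d_2(Y,X)^2-t(1-t)\,d_2(I,X)^2.\label{cat}
\end{gather}
Here \eqref{mon} follows from operator monotonicity, and \eqref{cat} expresses nonpositive curvature; see \cite[Chapter 6]{Bha} and \cite[Chapter II.10]{BH}.

We say that $X$ \emph{touches} $Y$ at a unit vector $v$ if $X\le Y$ and $Xv=Yv$. For $a=e^{d(X,Y)}$, either $X$ touches $aY$ or $Y$ touches $aX$. We also use the following \emph{first contact} observation. When a strict inequality $X(\tau)<Y(\tau)$ between $C^1$ curves fails for the first time, $X$ touches $Y$ at some $v$, and $\ip{(\dot Y-\dot X)v}{v}\le0$.

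A continuous field $H:\cK\to\cE$ has \emph{property} (M) if
\[
a\ge1\ \text{ and $X$ touches $aY$ at $v$}\quad\Longrightarrow\quad \ip{H(X)v}{v}\le a\ip{H(Y)v}{v}.
\]
The field $F$ has this property. Indeed, compare $\ip{F(X)v}{v}$ with $a\ip{F(Y)v}{v}$ term by term, for fixed $u$ in \eqref{F2}. The drift terms are equal, the diffusion terms are ordered, and $Q$ and $\ell$ are nonnegative.

\begin{lemma}\label{L2}
(i) Let each $H_\tau$ have property (M), and let $\alpha,\beta\ge0$ and $a\ge1$. Suppose that $C^1$ curves $X,Y$ in $\cK$ satisfy
\[
\dot X\le H_\tau(X)+\alpha X,\qquad \dot Y\ge H_\tau(Y)-\beta Y,\qquad X(\tau_0)\le aY(\tau_0).
\]
Then $X(\tau)\le ae^{(\alpha+\beta)(\tau-\tau_0)}Y(\tau)$ for $\tau\ge\tau_0$.

(ii) Let $H$ have property (M). For $\epsilon>0$, the equation $H(X)=\epsilon(X^2-I)$ has a solution in $\cK$. If $\eta>0$, $\eta\|H(I)\|<1$ and $Y\in\cK$, so does $X-\eta H(X)=Y$.
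\end{lemma}
\begin{proof}
(i) Let $g(\tau)=a'e^{\gamma(\tau-\tau_0)}$ with $a'>a$ and $\gamma>\alpha+\beta$. At a first contact of $X$ with $gY$, the derivative of $\ip{(gY-X)v}{v}$ would be at least $(\gamma-\alpha-\beta)\ip{Xv}{v}>0$. So $X<gY$. Let $a'\downarrow a$ and $\gamma\downarrow\alpha+\beta$.

(ii) Let $\widetilde H(X)$ be $H(X)+\epsilon(I-X^2)$ or $\eta H(X)-X+Y$, and let $\cK_b=\{X\in\cE:b^{-1}I\le X\le bI\}$. For $X\in\cK_b$ and $|v|=1$, property (M) gives $\ip{H(X)v}{v}\le b\|H(I)\|$ if $Xv=bv$, and $\ip{H(X)v}{v}\ge-\|H(I)\|/b$ if $Xv=v/b$. For large $b$, $\ip{\widetilde H(X)v}{v}$ is therefore negative in the first case and positive in the second. Hence $X+t\widetilde H(X)\in\cK_b$ for small $t>0$. By Brouwer's theorem, some $X$ equals the projection of $X+\widetilde H(X)$ onto $\cK_b$. Then $\tr[\widetilde H(X)(X'-X)]\le0$ for all $X'\in\cK_b$, which forces $\widetilde H(X)=0$.
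\end{proof}

Let $\Phi$ be the solution of \eqref{ric} for $G=I$, and let $c=\|F(I)\|+1$. By Lemma \ref{L2}(i), the distance $d$ between two solutions does not increase, and comparison with the constant curve $I$ gives $d(I,\Phi(\tau))\le c\tau$. Therefore
\begin{equation}\label{lip}
\Phi\text{ is $c$-Lipschitz for }d,\qquad \sup_{\tau\ge1}d(P(\tau),\Phi(\tau))<\infty .
\end{equation}

We also need standard facts on o-minimal structures \cite{DM}. The real field with the exponential function is o-minimal \cite{Wil}, and \emph{definable} refers to this structure. A definable real function on a half-line is eventually $C^1$ and monotone. If it is bounded, it converges and its derivative tends to $0$.

The real field with all power functions $t\mapsto t^r$, $r\in\R$, is o-minimal and polynomially bounded \cite{Mil}. Each of its functions of one variable is eventually zero or asymptotic to a constant multiple of a power. We call a function or a condition in $(\tau,z)$ \emph{tame} if it belongs to this structure when written in the variables $(e^\tau,z)$. An example is $e^{\tau\Lambda}$ for a fixed symmetric $\Lambda$. Tame objects are definable. Tameness is preserved by first-order constructions, such as infima and derivatives, and a tame family of nonempty sets has a tame selection. The power asymptotics have two consequences.
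\begin{itemize}
\item[(T1)] A tame function of $\tau$ which is $O(e^{\theta\tau})$ for every $\theta>0$ is bounded for large $\tau$.
\item[(T2)] A tame function of $\epsilon\in(0,1]$ is at most $\epsilon^{-N}$ for some $N$ and all small $\epsilon$. In particular, suppose that for each $\epsilon$ a tame condition on $(\tau,\epsilon)$ holds for all large $\tau$. Then, for some $N>0$, it holds whenever $\epsilon$ is small and $\tau\ge N\log(1/\epsilon)$.
\end{itemize}

\section{Growth rates}\label{S3}
\subsection{General coefficients}
For $\Lambda\in\cE$, introduce the rescaled field
\[
F^\Lambda_\tau(Z)=e^{-\tau\Lambda/2}F\big(e^{\tau\Lambda/2}Ze^{\tau\Lambda/2}\big)e^{-\tau\Lambda/2}-\tfrac12(\Lambda Z+Z\Lambda).
\]
It is tame in $(\tau,Z)$. It has property (M), because congruence preserves touching and the last term contributes $-\ip{Zv}{\Lambda v}$. Moreover,
\begin{equation}\label{X}
X(\tau)=e^{-\tau\Lambda/2}\Phi(\tau)e^{-\tau\Lambda/2}\quad\text{satisfies}\quad \dot X=F^\Lambda_\tau(X),\quad d(I,X(\tau))=d(e^{\tau\Lambda},\Phi(\tau)).
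\end{equation}

\begin{defn}\label{D1}
A matrix $\Lambda=\diag(\Lambda^1,\Lambda^2)\in\cE$ is self-consistent if, for every $\delta>0$, there is $b\ge1$ such that the system
\begin{equation}\label{sc}
F^\Lambda_\tau(Z_+)\le\delta Z_+,\qquad F^\Lambda_\tau(Z_-)\ge-\delta Z_-,\qquad b^{-1}I\le Z_\pm\le bI
\end{equation}
has a solution $Z_+,Z_-\in\cE$ for every sufficiently large $\tau$.
\end{defn}

No differential equation appears in \eqref{sc}; there $\tau$ is only a parameter. The condition concerns the algebraic version of \eqref{ric}, with $A$ replaced by $A-\Lambda^i/2$ in the $i$th block. It asks for approximate supersolutions and subsolutions of size $e^{\tau\Lambda}$.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold.

(i) There is exactly one self-consistent matrix $\Lambda=\diag(\Lambda^1,\Lambda^2)$.

(ii) There is $N>0$ such that
\[
T^{-N}e^{T\Lambda^i}\le P^i(T)\le T^Ne^{T\Lambda^i},\qquad T\ge2,\quad i=1,2 .
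\]
Hence $\log V_T(x_0)=\kappa(x_0)T+O(\log T)$ for $x_0\ne0$, where $\kappa(x_0)$ is the largest eigenvalue of $\Lambda^2$ whose eigenspace is not orthogonal to $x_0$.

(iii) The graph of the map $(A,B,C_1,C_2,D_1,D_2,Q,S,R)\mapsto\Lambda$ is semialgebraic over $\mathbb Q$, and a description of it can be computed from $n$ and $m$. For real algebraic data, the entries and eigenvalues of $\Lambda$ are algebraic and can be computed exactly.
\end{theorem}

We prove Theorem \ref{T1} through three propositions. The first produces some $\Lambda$ for which the distance in \eqref{X} is $o(\tau)$. The second shows that such a $\Lambda$ is self-consistent. The third shows that self-consistency improves $o(\tau)$ to $O(\log\tau)$. Since the flow of \eqref{ric} need not be semialgebraic, we begin with its implicit Euler scheme, in the spirit of \cite{CL}.

\begin{lemma}\label{L3}
Let $0<\eta<1/c$. For $Y\in\cK$, the equation $X-\eta F(X)=Y$ has a unique solution $X=f(Y)\in\cK$. The map $f$ is semialgebraic and nonexpansive for $d$, and
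\[
\limsup_{k\to\infty}\frac{d(f^k(I),\Phi(k\eta))}{k\eta}=O(\eta)\qquad\text{as }\eta\to0 .
\]
\end{lemma}
\begin{proof}
Existence is Lemma \ref{L2}(ii). Let $X,X'$ be solutions for $Y,Y'$, and let $a=e^{d(X,X')}$. By symmetry, assume that $X$ touches $aX'$ at $v$. Then (M) gives $\ip{Yv}{v}\ge a\ip{Y'v}{v}$, so $d(X,X')\le d(Y,Y')$. Thus $f$ is well defined and nonexpansive, and its graph is semialgebraic.

Put $X_k=f^k(I)$. Since $I=f(I-\eta F(I))$, we have $d(I,X_k)\le-k\log(1-c\eta)$. The functions
\[
a_k(\tau)=e^{\eta\tau}\big[(1-c\eta)^{-k}e^{-c\tau}+(1+c\eta)^{-k}e^{c\tau}\big]
\]
satisfy $a_k\ge2$ and $\eta\dot a_k>a_{k-1}-a_k$. We claim that $d(X_k,\Phi(\tau))<\log a_k(\tau)$. This is true for $k=0$ and for $\tau=0$. Assume it for $k-1$, and consider a first contact for $k$.

If $X_k$ touches $a_k\Phi$ at $v$, then (M) and $\eta F(X_k)=X_k-X_{k-1}$ give
\[
\eta\frac{d}{d\tau}\ip{(a_k\Phi-X_k)v}{v}\ge(\eta\dot a_k+a_k-a_{k-1})\ip{\Phi v}{v}>0 .
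\]
If $\Phi$ touches $a_kX_k$ at $v$, we use $X_{k-1}\ge\Phi/a_{k-1}$ and get
\[
\eta\frac{d}{d\tau}\ip{(a_kX_k-\Phi)v}{v}\ge\Big(\eta\dot a_k-a_k+\frac{a_k^2}{a_{k-1}}\Big)\ip{X_kv}{v}>\frac{(a_{k-1}-a_k)^2}{a_{k-1}}\ip{X_kv}{v}\ge0 .
\]
Both are impossible, which proves the claim. Finally, $\lim_{k}(k\eta)^{-1}\log a_k(k\eta)=O(\eta)$.
\end{proof}

\begin{lemma}\label{L4}
For the map $f$ of Lemma \ref{L3}, the sequence $k^{-1}\log f^k(I)$ converges.
\end{lemma}
\begin{proof}
Let $c_0=d(I,f(I))$ and fix an integer $h\ge2$. In this proof, $K$ depends only on $n$ and $c_0$. For $\tau\ge h$, the map $Y\mapsto f^h(Y^{1-h/\tau})$ is a strict contraction by \eqref{mon}. Its fixed point $Z(\tau)$ is definable in $\tau$, and
\begin{align*}
d(I,Z(\tau))&\le hc_0+(1-h/\tau)\,d(I,Z(\tau)),\\
d(Z(\tau),Z(\tau'))&\le(1-h/\tau)\,d(Z(\tau),Z(\tau'))+|h/\tau-h/\tau'|\,d(I,Z(\tau')).
\end{align*}
So $d(I,Z(\tau))\le c_0\tau$, and $Z$ is $c_0$-Lipschitz. By definability, $\tau^{-1}\log Z(\tau)$ has a limit $L_h$. For $r(\tau)=d_2(I,Z(\tau))$, the functions $\dot r(\tau)$ and $r(\tau)/\tau$ have a common limit $\sigma\in[0,\sqrt{2n}\,c_0]$.

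Write $Z=U^\top U$ with $U$ upper triangular with positive diagonal. For large $\tau$, the matrix $M(\tau)=\dot UU^{-1}$ is upper triangular and $\|M+M^\top\|\le c_0$. Being bounded and definable, it tends to some $M_\infty$. It follows that
\[
U(\tau)U(\tau-h)^{-1}\to e^{hM_\infty},\qquad \tau^{-1}\log U_{ii}(\tau)\to(M_\infty)_{ii}.
\]
By Weyl's inequalities, the numbers $\log U_{ii}$ are majorized by the logarithms of the singular values of $U$. Hence $4\sum_i(M_\infty)_{ii}^2\le\sigma^2$.

The function $\nu(g)=d_2(I,g^\top g)$ satisfies $\nu(g_1g_2)\le\nu(g_1)+\nu(g_2)$, and so $\nu(e^{M})\le\|M+M^\top\|_F$. Let $E=\diag(h^{-1},\dots,h^{-2n})$. Passing from $M_\infty$ to $E^{-1}M_\infty E$ keeps the diagonal and divides the other entries by at least $h$. As $\nu(E^{\pm1})\le K\log h$, we obtain
\[
\lim_{\tau\to\infty}d_2(Z(\tau-h),Z(\tau))=\nu(e^{hM_\infty})\le\sigma h+K\log h .
\]
Now \eqref{cat} with $t=h/\tau$ gives
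\[
d_2\big(Z(\tau-h),Z(\tau)^{1-h/\tau}\big)^2\le d_2(Z(\tau-h),Z(\tau))^2+\frac h\tau\big(r(\tau-h)^2-r(\tau)^2\big)+\frac{h^2}{\tau^2}r(\tau)^2 .
\]
The last two terms tend to $-2\sigma^2h^2$ and $\sigma^2h^2$. So the upper limit of the left side is at most $Kh\log h$.

The numbers $e_k=d(f^{kh}(I),Z(kh))$ satisfy $e_k\le e_{k-1}+d(Z(kh-h),Z(kh)^{1-1/k})$ for $k\ge2$. Hence $\limsup_k e_k/(kh)\le(Kh^{-1}\log h)^{1/2}$. Consecutive iterates of $f$ are at distance at most $c_0$. By \eqref{mon}, the sequence $k^{-1}\log f^k(I)$ is therefore bounded, and all its cluster points lie within $(Kh^{-1}\log h)^{1/2}$ of $L_h$. Let $h\to\infty$.
\end{proof}

\begin{proposition}\label{P1}
There is $\Lambda\in\cE$ with $d(e^{\tau\Lambda},\Phi(\tau))=o(\tau)$.
\end{proposition}
\begin{proof}
By \eqref{mon}, \eqref{lip} and Lemmas \ref{L3}--\ref{L4}, the cluster set of the bounded curve $\tau^{-1}\log\Phi(\tau)$ has diameter $O(\eta)$ for every small $\eta$. So this curve has a limit $\Lambda$.

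We use the deterministic part of the multiplicative ergodic theorem \cite[Proposition 1.3]{Rue}. If $M_k$ are invertible matrices, $\sup_k\|M_{k+1}M_k^{-1}\|<\infty$ and $k^{-1}\log(M_k^\top M_k)\to L$, then $k^{-1}\log|M_kv|^2\to\mu$ whenever $Lv=\mu v$ and $v\ne0$. By \eqref{lip}, this applies to $M_k=\Phi(k)^{\pm1/2}$ with $L=\pm\Lambda$. In an orthonormal eigenbasis of $\Lambda$, the diagonal entries of the matrices $X(k)$ of \eqref{X}, and of their inverses, are thus $e^{o(k)}$. These matrices are positive definite, so $d(I,X(k))=o(k)$. Noninteger times follow from \eqref{lip}.
\end{proof}

\begin{proposition}\label{P2}
If $d(e^{\tau\Lambda},\Phi(\tau))=o(\tau)$, then $\Lambda$ is self-consistent.
\end{proposition}
\begin{proof}
Let $X$ be as in \eqref{X}, so that $\|X(\tau)\|$ and $\|X(\tau)^{-1}\|$ are $e^{o(\tau)}$. Fix $\delta\in(0,1]$.

\textbf{Step 1.} \textit{A bounded reference point.} By \eqref{lip}, $-c\Phi\le F(\Phi)\le c\Phi$. Hence $\|F^\Lambda_\tau(X(\tau))\|\le(c+\|\Lambda\|)\|X(\tau)\|$. The tame function
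\[
\tau\mapsto\inf_{Y\in\cK}\big(\|Y\|+\|Y^{-1}\|+\|F^\Lambda_\tau(Y)\|\big)
\]
is therefore eventually bounded, by (T1). For large $\tau$, choose $Y_\tau\in\cK$ for which the three norms are at most a constant $b_0\ge1$.

\textbf{Step 2.} \textit{Two penalized equations.} For large $\tau$ and $\epsilon\in(0,1]$, consider
\begin{equation}\label{pen}
F^\Lambda_\tau(Z_\pm)=\pm\delta Z_\pm+\epsilon(Z_\pm^2-I).
\end{equation}
Fix the sign. The field $H(Z)=F^\Lambda_\tau(Z)\mp\delta Z$ has property (M), so a solution exists by Lemma \ref{L2}(ii). Let $Z,Z'$ be solutions for $\epsilon,\epsilon'$, and let $a=e^{d(Z,Z')}$. By symmetry, assume that $Z$ touches $aZ'$ at $v$. Then (M) reads
\[
a(a\epsilon-\epsilon')|Z'v|^2+(a\epsilon'-\epsilon)\le0 .
\]
Hence $a\le\max\{\epsilon/\epsilon',\epsilon'/\epsilon\}$. So the solution $Z_\pm(\tau,\epsilon)$ is unique, therefore tame, and
\begin{equation}\label{eps}
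d\big(Z_\pm(\tau,\epsilon),Z_\pm(\tau,\epsilon')\big)\le|\log(\epsilon/\epsilon')| .
\end{equation}
Next let $a=e^{d(Z,Y_\tau)}$, and note that $\|H(Y_\tau)\|\le2b_0$. If $Z$ touches $aY_\tau$, (M) gives $\epsilon(a^2b_0^{-2}-1)\le2ab_0$. If $Y_\tau$ touches $aZ$, it gives $-2b_0\le a\epsilon(b_0^2a^{-2}-1)$. In both cases $a\epsilon\le3b_0^3$, so
\begin{equation}\label{size}
\|Z_\pm(\tau,\epsilon)\|\le3b_0^4/\epsilon,\qquad \|Z_\pm(\tau,\epsilon)^{-1}\|\le3b_0^4/\epsilon .
\end{equation}

\textbf{Step 3.} \textit{Slow removal of the penalty.} For fixed $\epsilon$, the definable curves $Z_\pm(\cdot,\epsilon)$ stay in a compact subset of $\cK$. They are eventually $C^1$ and their derivatives tend to $0$. By (T2), there is $N>0$ such that, for small $\epsilon$, they are $\delta/4$-Lipschitz for $d$ on $[N\log(1/\epsilon),\infty)$.

Take any $0<\theta<\min\{1/N,\delta/4\}$, and from now on put $\epsilon=e^{-\theta\tau}$ and $Z_\pm(\tau)=Z_\pm(\tau,e^{-\theta\tau})$. To compare the values at large $\tau<\tau'$, first move the first argument from $\tau$ to $\tau'$, and then use \eqref{eps}. This shows that the new curves are eventually $\delta/2$-Lipschitz. They are tame, hence eventually $C^1$. So there is $\tau_1$ such that
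\[
-\tfrac\delta2Z_\pm\le\dot Z_\pm\le\tfrac\delta2Z_\pm,\qquad \epsilon\max\{\|X\|,\|X^{-1}\|\}<\tfrac\delta2\qquad\text{on }[\tau_1,\infty).
\]

\textbf{Step 4.} \textit{Comparison with the Riccati solution.} Choose a constant $a>1$ with $Z_+<aX$ and $X<aZ_-$ at time $\tau_1$. Both inequalities persist. Indeed, suppose that $Z_+$ touches $aX$ at $v$, and let $p=\ip{Z_+v}{v}\ge\|X^{-1}\|^{-1}$. By (M) and \eqref{pen},
\[
a\ip{\dot Xv}{v}\ge\delta p-\epsilon>\tfrac\delta2p\ge\ip{\dot Z_+v}{v}.
\]
If $X$ touches $aZ_-$ at $v$ and $p=\ip{Xv}{v}$, then
\[
\ip{\dot Xv}{v}\le-\delta p+\frac{\epsilon}{a}|Xv|^2\le(\epsilon\|X\|-\delta)p<-\tfrac\delta2p\le a\ip{\dot Z_-v}{v}.
\]
Neither can happen at a first contact.

Thus $\epsilon\|Z_+\|\to0$ and $\epsilon\|Z_-^{-1}\|\to0$. For large $\tau$, \eqref{pen} now yields
\[
F^\Lambda_\tau(Z_+)\le2\delta Z_+,\qquad F^\Lambda_\tau(Z_-)\ge-2\delta Z_- .
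\]
Let $b(\tau)$ be the infimum of all $b$ for which \eqref{sc}, with $2\delta$ in place of $\delta$, is solvable. This tame function does not depend on $\theta$, and \eqref{size} shows that it is $O(e^{\theta\tau})$. Since $\theta$ was arbitrarily small, it is eventually bounded by (T1).
\end{proof}

\begin{proposition}\label{P3}
If $\Lambda$ is self-consistent, then $d(e^{T\Lambda},\Phi(T))=O(\log T)$.
\end{proposition}
\begin{proof}
Let $b(\delta)$ be one plus the infimum of the numbers $b$ allowed by Definition \ref{D1}. This function is tame. Choose tame solutions $Z_\pm(\tau,\delta)$ of \eqref{sc} with $b=b(\delta)$ wherever solutions exist. For fixed $\delta$ and all large $\tau$, they are defined, are $C^1$ in $\tau$, and satisfy $-\delta Z_\pm\le\partial_\tau Z_\pm\le\delta Z_\pm$, because they stay in a compact subset of $\cK$.

By (T2), there is $N$ such that, for small $\delta$, we have $b(\delta)\le\delta^{-N}$ and these properties hold for $\tau\ge\tau_\delta=N\log(1/\delta)$. On this half-line,
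\[
\partial_\tau Z_+\ge F^\Lambda_\tau(Z_+)-2\delta Z_+,\qquad \partial_\tau Z_-\le F^\Lambda_\tau(Z_-)+2\delta Z_- .
\]
The curve $X$ of \eqref{X} satisfies $d(I,X(\tau_\delta))\le(c+\|\Lambda\|)\tau_\delta$. Comparing it with $Z_+$ and $Z_-$ by Lemma \ref{L2}(i), we get
\[
d(I,X(T))\le(c+\|\Lambda\|)\tau_\delta+2\log b(\delta)+2\delta T,\qquad T\ge\tau_\delta .
\]
For large $T$, take $\delta=1/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Propositions \ref{P1} and \ref{P2} give a self-consistent matrix. By Proposition \ref{P3} and \eqref{mon}, every such matrix equals $\lim T^{-1}\log\Phi(T)$. This proves (i). Part (ii) follows from Proposition \ref{P3}, \eqref{lip} and Lemma \ref{L1}.

For (iii), write $\Lambda=O^\top\diag(\mu_1,\dots,\mu_{2n})O$ with $O$ orthogonal and block diagonal. Let $z$ collect the data together with $O$, $\mu=(\mu_i)$, $\delta$ and $b$. In \eqref{sc}, replace each $e^{\tau\mu_i/2}$ by a new variable $s_i>0$. Solvability of \eqref{sc} becomes a first-order formula in $(z,s)$ over the ordered field $\R$. Effective quantifier elimination \cite{BPR} turns it into a Boolean combination of sign conditions on finitely many polynomials $\sum_\alpha p_\alpha(z)s^\alpha$ with integer coefficients.

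Substitute $s_i=e^{\tau\mu_i/2}$ back, and group the terms of each polynomial according to the value of $\alpha\cdot\mu$. For large $\tau$, its sign is that of the first nonzero group sum $\sum p_\alpha(z)$, in decreasing order of $\alpha\cdot\mu$. It is zero if all group sums vanish. The numbers $\alpha\cdot\mu$ have finitely many orderings, each described by linear equations and inequalities in $\mu$. So solvability of \eqref{sc} for all large $\tau$ is an explicit semialgebraic condition on $z$.

Quantify over $b$, $\delta$, $O$ and $\mu$, and eliminate once more. By (i), the result describes the graph in (iii). For real algebraic data, $\{\Lambda\}$ is a one-point semialgebraic set defined over the field of real algebraic numbers. Its coordinates lie in that field and are computable \cite{BPR}.
\end{proof}

\subsection{Explicit rates}
We now treat a class of systems for which the rates can be read from a canonical form.

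\begin{assum}\label{A2}
There are $\lambda>0$ and $\Pi^1>0$ with $\cL(\Pi^1)=\lambda\Pi^1$.
\end{assum}

For $u=0$, this gives $\E\ip{\Pi^1x(t)}{x(t)}=e^{\lambda t}\ip{\Pi^1x_0}{x_0}$. Conversely, if $\E|x(t)|^2$ is of exact order $e^{\lambda t}$ for every $x_0\neq0$, a limit point of the time averages of $e^{-\lambda t}e^{t\cL}(I)$ can serve as $\Pi^1$. The assumption holds whenever the spectral abscissa of $\cL$ is positive and $A,C_1,C_2$ have no common nontrivial invariant subspace. Indeed, the generator of a positive semigroup on symmetric matrices has a positive semidefinite eigenvector for its spectral abscissa \cite[Chapter 3]{Dam}. For $\cL$, the kernel of such an eigenvector is invariant under $C_1$, $C_2$ and $A$.

Consider the deterministic system $\dot\xi=A\xi+Bu$, $y=C_1\xi+D_1u$, whose output is the hidden diffusion term. We recall the Morse canonical form \cite{Mor,Mol}. Changes of basis in the state, input and output spaces, state feedback and output injection reduce the system to a direct sum of
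\begin{itemize}
\item[(a)] a controllable system of dimension $n_a\ge0$ without outputs;
\item[(b)] an observable system of dimension $n_b\ge0$ without inputs;
\item[(c)] a system $\dot\xi=A_0\xi$ with neither inputs nor outputs;
\item[(d)] finitely many scalar chains of integrators $y^{(r)}=u$, with $r\ge0$.
\end{itemize}
The eigenvalues of $A_0$ are the \emph{invariant zeros}. The lengths $r\ge1$ are the \emph{orders of the infinite zeros}.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, with $Q-S^\top R^{-1}S>0$, and suppose that
\begin{equation}\label{ker}
\ker(C_1\ \ D_1)\subseteq\ker(C_2\ \ D_2).
\end{equation}
Counted with multiplicity, the eigenvalues of $\Lambda^2$ are:
\begin{itemize}
\item[(a)] $0$, repeated $n_a$ times;
\item[(b)] $\lambda$, repeated $n_b$ times;
\item[(c)] $\min\{\lambda,\max\{0,2\operatorname{Re}z\}\}$, for each invariant zero $z$;
\item[(d)] $\dfrac{\lambda}{2r},\dfrac{3\lambda}{2r},\dots,\dfrac{(2r-1)\lambda}{2r}$, for each infinite zero of order $r$.
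\end{itemize}
\end{theorem}
\begin{proof}
Since $\Lambda$ does not depend on $G$, take $G=I$ and $T\ge1$. Assumption \ref{A2} gives $K^{-1}e^{\lambda\tau}I\le P^1(\tau)\le Ke^{\lambda\tau}I$. It also gives $A^\top\Pi^1+\Pi^1A\le\lambda\Pi^1$, so $\|e^{tA}\|^2\le Ke^{\lambda t}$.

\textbf{Step 1.} \textit{A deterministic problem with an extra control.} Let $\cV_T(x_0)$ be the infimum, over deterministic square-integrable $u$ and $w$, of
\begin{equation}\label{model}
\int_0^T\Big(|\xi|^2+|u|^2+e^{\lambda(T-t)}\big(|y|^2+|w|^2\big)\Big)dt+|\xi(T)|^2,
\end{equation}
where $\dot\xi=A\xi+Bu+w$, $\xi(0)=x_0$ and $y=C_1\xi+D_1u$. We claim that
\begin{equation}\label{equiv}
K^{-1}\cV_T\le V_T\le KT^2\,\cV_T .
\end{equation}
The first inequality follows from \eqref{split} and Jensen's inequality, using the state $\E\widehat x$, the control $\E u$ and $w=0$.

For the second, take any $(\xi,u,w)$ and apply the deterministic control $u$ in \eqref{state}. Let $\bar x=\E x$ and $\bar y_i=C_i\bar x+D_iu$. The computation of Lemma \ref{L1}, now for $x-\bar x$, gives
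\[
J_T(x_0;u)=\int_0^T\Big(\ell(\bar x,u)+\sum_{i=1}^2\ip{P^1(T-t)\bar y_i}{\bar y_i}\Big)dt+|\bar x(T)|^2 .
\]
By \eqref{ker}, $|\bar y_2|\le K|\bar y_1|$. Moreover, $\xi(t)-\bar x(t)=\int_0^te^{(t-s)A}w(s)\,ds$, so
\[
e^{\lambda(T-t)}|\xi(t)-\bar x(t)|^2\le KT\int_0^Te^{\lambda(T-s)}|w(s)|^2ds .
\]
Hence $J_T(x_0;u)$ is at most $KT^2$ times \eqref{model}, and \eqref{equiv} follows.

\textbf{Step 2.} \textit{Decoupling.} State feedback is a substitution $u=L_1\xi+u'$. Because of the extra control, output injection is also a substitution, namely $w=L_2y+w'$. These substitutions and the changes of basis alter \eqref{model} by factors bounded above and below independently of $T$. So we may work in the canonical form, where $\cV_T$ is a sum over the blocks. In each block,
\begin{equation}\label{crude}
K^{-1}|\xi(0)|^2\le\cV_T\le Ke^{\lambda T}|\xi(0)|^2 .
\end{equation}
The lower bound comes from the cost on $[0,1]$, and the upper bound from steering to $0$ with $w$ in unit time.

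\textbf{Step 3.} \textit{The four types of blocks.} In (a), we steer to $0$ with $u$ in unit time, so $\cV_T\le K|\xi(0)|^2$. In (b), observability gives $|\xi(0)|^2\le K\int_0^1(|y|^2+|w|^2)dt$, so $\cV_T\ge K^{-1}e^{\lambda T}|\xi(0)|^2$.

In (c), we may take $A_0$ to be a real Jordan block for $z$. Put $\mu=2\operatorname{Re}z$. The choice $w=0$ gives $\cV_T\le KT^{2n+1}e^{\max\{0,\mu\}T}|\xi(0)|^2$. On the other hand,
\[
\xi(0)=e^{-TA_0}\xi(T)-\int_0^Te^{-tA_0}w\,dt,\qquad \mu t+\lambda(T-t)\ge\min\{\mu,\lambda\}T .
\]
The Cauchy--Schwarz inequality yields $|\xi(0)|^2\le KT^{2n+1}e^{-\min\{\mu,\lambda\}T}\cV_T$. Together with \eqref{crude}, this gives the rate in (c).

In (d), a chain with $r=0$ has no state and contributes nothing. For $r\ge1$, we have $y=\xi_1$, $\dot\xi_i=\xi_{i+1}+w_i$ for $i<r$, and $\dot\xi_r=u+w_r$. Put $\omega=e^{\lambda T/(2r)}$ and
\[
s=\omega t,\qquad \zeta_i=\omega^{r-i+1/2}\xi_i,\qquad \widetilde u=\omega^{-1/2}u,\qquad \widetilde w_i=\omega^{r-i-1/2}w_i .
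\]
In the time $s$, the new variables satisfy the same chain equations. For $0\le t\le1/\omega$, the weight $e^{\lambda(T-t)}$ is comparable to $\omega^{2r}$. So the cost on this interval is comparable to
\[
\int_0^1\Big(\zeta_1^2+\widetilde u^2+\sum_{i=1}^r\omega^{2i}\widetilde w_i^2+\sum_{i=1}^r\omega^{-2(r-i+1)}\zeta_i^2\Big)ds .
\]
By observability of the chain, this is at least $K^{-1}|\zeta(0)|^2$. By controllability, we can reach $\zeta(1)=0$ with $\widetilde w=0$ at cost at most $K|\zeta(0)|^2$, and then stay at $0$. Thus $\cV_T$ is comparable to $\sum_i\omega^{2(r-i)+1}\xi_i(0)^2$, which gives (d).

By \eqref{equiv}, in a fixed basis $V_T$ agrees up to polynomial factors with a diagonal form having the listed rates. Theorem \ref{T1}(ii) and the min--max principle identify them with the eigenvalues of $\Lambda^2$.
\end{proof}

For instance, let the state equation be $dx=(Ax+Bu)\,dt+(Cx+Du)\,dW$ with $W=\sqrt{1-\rho^2}\,W_1+\rho W_2$. The controller then watches a Brownian motion having correlation $\rho$ with the true noise. For $|\rho|<1$, condition \eqref{ker} holds, and neither $\cL$ nor the canonical form depends on $\rho$. Under the remaining assumptions of Theorem \ref{T2}, an imperfect observation of any accuracy therefore gives the same rates as no observation.

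\section{Limiting strategies}\label{S4}
In \eqref{split}, the weight $P^1(T-t)$ behaves like $e^{\lambda T}e^{-\lambda t}\Pi^1$. So the hidden noise introduces a discount into an undiscounted problem. We now make this precise.

\begin{assum}\label{A3}
The operator $e^{\cL}$ maps nonzero positive semidefinite matrices to positive definite ones, and the spectral abscissa $\lambda$ of $\cL$ is positive. Moreover, $C_1\ne0$ and $D_1$ is injective.
\end{assum}

The first condition says that $\E[x(1)x(1)^\top]>0$ for $u=0$ and every $x_0\neq0$. It is automatic for $n=1$, and it passes to the adjoint $\cL^*$. By the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP}, there are $\Pi^1,\Sigma>0$ with $\tr\Pi^1=1$ such that
\begin{equation}\label{pf}
\cL(\Pi^1)=\lambda\Pi^1,\qquad e^{-\lambda t}e^{t\cL}(Y)\to\tr(\Sigma Y)\,\Pi^1\quad\text{for every symmetric }Y.
\end{equation}
For $Y\ge0$, define
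\begin{align*}
\ip{\cR(Y)x}{x}=\min_u\big\{&2\ip{Yx}{Ax+Bu}-\lambda\ip{Yx}{x}+\ip{\Pi^1(C_1x+D_1u)}{C_1x+D_1u}\\
&+\ip{Y(C_2x+D_2u)}{C_2x+D_2u}\big\}.
\end{align*}
None of the weighting matrices appears in $\cR$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A3} hold, and put $\gamma=\tr[\Sigma(G+Q/\lambda)]>0$. The equation $\cR(Y)=0$ has a largest positive semidefinite solution $\Pi^2$, and
\[
\lim_{T\to\infty}e^{-\lambda T}P^i(T)=\gamma\,\Pi^i,\qquad i=1,2 .
\]
As $T-t\to\infty$, the optimal gain $\Theta(T-t)$ converges to
\[
\Theta_\infty=-(D_1^\top\Pi^1D_1+D_2^\top\Pi^2D_2)^{-1}(B^\top\Pi^2+D_1^\top\Pi^1C_1+D_2^\top\Pi^2C_2),
\]
which does not depend on $Q$, $S$, $R$ or $G$.
\end{theorem}

The equation $\cR(Y)=0$ may have several positive semidefinite solutions, so we must show that the largest is selected. For this we approximate it from below.

\begin{lemma}\label{L5}
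Let Assumption \ref{A3} hold. For $\epsilon\ge0$, the solution of $\dot\Psi_\epsilon=\cR(\Psi_\epsilon)-\epsilon\Psi_\epsilon^2$, $\Psi_\epsilon(0)=\Pi^1$, decreases to a matrix $Y_\epsilon\ge0$ with $\cR(Y_\epsilon)=\epsilon Y_\epsilon^2$. The matrix $Y_0$ is the largest positive semidefinite solution of $\cR(Y)=0$, and $Y_0\le(1+K\epsilon)Y_\epsilon$.
\end{lemma}
\begin{proof}
Let $\cL_2(Y)=\cL(Y)-C_1^\top YC_1$, with spectral abscissa $\lambda_2$. We first show that $\lambda_2<\lambda$. Take $\Sigma_2\ge0$, $\Sigma_2\neq0$, with $\cL_2^*(\Sigma_2)=\lambda_2\Sigma_2$. Then
\[
(\lambda-\lambda_2)\tr(\Pi^1\Sigma_2)=\tr(\Pi^1C_1\Sigma_2C_1^\top).
\]
If $\lambda_2\ge\lambda$, then $C_1\Sigma_2C_1^\top=0$, so $\Sigma_2$ is an eigenvector of $\cL^*$. This forces $\Sigma_2>0$ and then $C_1=0$, a contradiction.

Consider the system $d\xi=(A\xi+Bu+w)\,ds+(C_2\xi+D_2u)\,dW_2$ with $\xi(0)=x_0$ and $y=C_1\xi+D_1u$. Put
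\[
j(u,w)=\E\Big[\int_0^te^{-\lambda s}\ip{\Pi^1y}{y}\,ds+e^{-\lambda t}\ip{\Pi^1\xi(t)}{\xi(t)}\Big],\qquad \|w\|_\lambda^2=\E\int_0^te^{-\lambda s}|w|^2ds .
\]
Since $D_1^\top\Pi^1D_1>0$, standard theory \cite[Chapter 6]{YZ} shows that $\Psi_\epsilon$ exists globally. It also shows that $\ip{\Psi_\epsilon(t)x_0}{x_0}$ is the minimum of $j(u,w)+\epsilon^{-1}\|w\|_\lambda^2$ over $\mathbb G$-adapted controls, where $w=0$ if $\epsilon=0$. As $j(0,0)=\ip{\Pi^1x_0}{x_0}$, we have $0\le\Psi_\epsilon(t)\le\Psi_\epsilon(0)$. The Riccati flow preserves order, so $\Psi_\epsilon$ decreases to an equilibrium $Y_\epsilon$.

If $Y\ge0$ and $\cR(Y)=0$, the choice $u=0$ in $\cR$ gives $(\lambda-\cL_2)Y\le C_1^\top\Pi^1C_1=(\lambda-\cL_2)\Pi^1$. Since $\lambda>\lambda_2$, the inverse of $\lambda-\cL_2$ preserves order. So $Y\le\Pi^1$, hence $Y\le\Psi_0(t)$ for all $t$, and $Y\le Y_0$.

Removing $w$ changes $\xi$ by the solution of $d\chi=(A\chi+w)\,ds+C_2\chi\,dW_2$, $\chi(0)=0$. Apply It\^o's formula to $e^{-\lambda s}\ip{M\chi}{\chi}$ with $M=(\lambda-\cL_2)^{-1}I>0$. This gives
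\[
\E\Big[e^{-\lambda t}|\chi(t)|^2+\int_0^te^{-\lambda s}|\chi|^2ds\Big]\le K\|w\|_\lambda^2,
\]
with $K$ independent of $t$. Therefore
\[
j(u,0)\le\big(j(u,w)^{1/2}+K^{1/2}\|w\|_\lambda\big)^2\le(1+K\epsilon)\big(j(u,w)+\epsilon^{-1}\|w\|^2_\lambda\big).
\]
Minimize, and let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Set $\Pi^2=Y_0$, $\Pi(\tau)=\gamma^{-1}e^{-\lambda\tau}P^1(\tau)$ and $Y(\tau)=\gamma^{-1}e^{-\lambda\tau}P^2(\tau)$. Since $P^1(\tau)=e^{\tau\cL}G+\int_0^\tau e^{s\cL}Q\,ds$, \eqref{pf} gives $\Pi(\tau)\to\Pi^1$. Moreover, $\dot Y=\cR_\tau(Y)$. Here $\cR_\tau$ is obtained from $\cR$ by replacing $\Pi^1$ with $\Pi(\tau)$ and adding $\gamma^{-1}e^{-\lambda\tau}\ell(x,u)\ge0$ inside the minimum. This is the Riccati equation of a standard LQSOC problem. By the verification argument, its solutions dominate all positive semidefinite subsolutions that start below them.

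Since $Y(\tau)\le\Pi(\tau)$, the matrix $Y(\tau+t)$ lies below the solution started from $\Pi(\tau)$ at time $\tau$. For fixed $t$, that solution tends to $\Psi_0(t)$ as $\tau\to\infty$, by continuous dependence. So every cluster point of the bounded curve $Y$ is at most $\Pi^2$.

Now fix $\epsilon\in(0,1)$, and choose $p>0$ with $Y_\epsilon^2\ge pY_\epsilon$. Take $\tau_0>0$ such that $\Pi(\tau)\ge(1-\epsilon)\Pi^1$ for $\tau\ge\tau_0$. For these $\tau$ and for $0<\theta\le1-\epsilon$,
\[
\cR_\tau(\theta Y_\epsilon)\ge\theta\,\cR(Y_\epsilon)\ge\epsilon p\,\theta Y_\epsilon .
\]
Thus $\min\{\theta_0e^{\epsilon p(\tau-\tau_0)},1-\epsilon\}\,Y_\epsilon$ is a subsolution. It starts below $Y(\tau_0)>0$ if $\theta_0>0$ is small. Every cluster point of $Y$ is therefore at least $(1-\epsilon)Y_\epsilon\ge(1-\epsilon)(1+K\epsilon)^{-1}\Pi^2$. Letting $\epsilon\to0$ gives $Y(\tau)\to\Pi^2$.

Finally, divide both brackets in \eqref{gain} by $\gamma e^{\lambda\tau}$ and use $D_1^\top\Pi^1D_1>0$.
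\end{proof}

\section{Illustrative examples}\label{S5}
In both examples, $Q$, $R$ and $G$ are identity matrices and $S=0$. We first take the scalar system
\[
dx=(x+u)\,dt+(x+\beta u)\,dW,\qquad W=\sqrt{1-\rho^2}\,W_1+\rho W_2,\qquad|\rho|<1 .
\]
Here $\lambda=3$. For $\beta\ne0$, there is one invariant zero, $z=1-1/\beta$. For $\beta=0$, there is one infinite zero of order one. Theorem \ref{T2} gives
\[
\kappa=\begin{cases}
3,&-2\le\beta<0,\\
3/2,&\beta=0,\\
0,&0<\beta\le1,\\
2-2/\beta,&\beta<-2\ \text{ or }\ \beta>1 .
\end{cases}
\]
So the rate is semialgebraic in $\beta$, but not continuous. For all small $|\beta|$, a fully informed controller could keep the cost bounded with $u=-2x$.

For $\rho=0$ and $\beta\ne0$, we have $\Pi^1=1$ and $\cR(Y)=-Y(Y+\beta^2+2\beta)/\beta^2$. Hence $\Pi^2=\max\{0,-\beta^2-2\beta\}$. By Theorem \ref{T3}, $\Theta_\infty=1+1/\beta$ for $-2<\beta<0$. For the other $\beta\neq0$, $\Theta_\infty=-1/\beta$, which is the gain that cancels $C_1\widehat x+D_1u$.

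The second example lies outside Theorem \ref{T2} and shows how the observed noise can mix two rates. For $0<\mu<3$, let
\[
dx_1=(x_1+u)\,dt+x_1\,dW_1,\qquad dx_2=\tfrac\mu2x_2\,dt+u\,dW_2 .
\]
Then $P^1=\diag(p,q)$ and $P^2=\diag(\varphi,q)$, where
\[
\dot p=3p+1,\qquad \dot q=\mu q+1,\qquad \dot\varphi=2\varphi+p+1-\frac{\varphi^2}{1+q},\qquad p(0)=q(0)=\varphi(0)=1 .
\]
For large $K$, the functions $Ke^{(3+\mu)\tau/2}$ and $K^{-1}e^{(3+\mu)\tau/2}$ are a supersolution and a subsolution of the equation for $\varphi$. Therefore
\[
\Lambda^1=\diag(3,\mu),\qquad \Lambda^2=\diag\Big(\frac{3+\mu}2,\ \mu\Big).
\]
The controller removes $x_1$ quickly to limit the hidden noise, and pays for this speed by exciting $x_2$.

We also note that the polynomial factors in Theorem \ref{T1} cannot be omitted. If all coefficients in \eqref{state} vanish, the same weights give $V_T(x_0)=(1+T)|x_0|^2$.

\section{Conclusions and future works}\label{S6}
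Under Assumption \ref{A1}, we determined the growth of the optimal cost of Problem (P)$_T$ from every initial state, up to polynomial factors. The rates are characterized by algebraic Riccati inequalities and are exactly computable from algebraic data. Under further conditions, we listed them explicitly and found a limiting gain that is independent of the weights.

Several questions are left open. Our algorithm uses quantifier elimination, and we claim no useful complexity bound. We have not identified the exact powers of $T$ in Theorem \ref{T1}, nor the behavior of the gain when $D_1$ is not injective. For indefinite weights, the Riccati solutions need not stay in $\cK$, so a different method would be required.

\end{document}
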